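\documentclass[11pt]{article}

\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[ruled,lined]{algorithm2e}
\usepackage{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Online Energy-Efficient Scheduling:\\ Classification, Tight Bounds, and Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how much energy is lost when independent, non-divisible jobs
must be assigned to machines irrevocably, as they arrive. Each machine has
its own convex power curve, all machines stay on until the last one
finishes, and a job requires the same amount of work on every machine.
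Consider the systems with at most $m$ machines whose total peak power is at
most $D$ times their total idle power, which is assumed positive. Over these
systems, the optimal competitive ratio for energy is
$(1+o(1))\ln K/\ln\ln K$ as $K=\min\{D,\ln m\}$ tends to infinity. If jobs
may also leave, and the peak over time of the energy needed for the jobs
present is measured, the optimal ratio is
$\Theta(\sqrt{\min\{D,\ln m/\ln\ln m\}})$. Both upper bounds are
deterministic. Both lower bounds hold for randomized algorithms, even on
machines that have only a working state and an idle state.
\end{abstract}

\section{Introduction}

A machine that is switched on draws power whether or not it has work to do.
A scheduler that wants to save energy therefore faces two competing demands.
It should give work to the machines that do it cheaply, and it should finish
early so that the other machines do not idle for long. Agrawal and
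Rao~\cite{AR16} describe this conflict by a model in which each machine has
a speed, a working power and an idle power. They classify the resulting
offline problems, argue that energy is a harder objective than makespan, and
suggest extending the theory to machines with several performance levels.

Their main tool is a ranking of the machines that is computed without
looking at the jobs. This suggests that one can schedule for energy without
knowing the workload. We determine how far that is true. We let the jobs
arrive one at a time, and we allow each machine an arbitrary convex power
curve, which covers any number of performance levels. The machines
of~\cite{AR16} are called \emph{two-state} machines here. Jobs are
\emph{permanent} if they only arrive, and \emph{temporary} if they may also
leave. For temporary jobs we measure the peak energy, as defined in
Section~\ref{sec:model}.

The answer depends on the \emph{dynamic range} of the system, which is its
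total peak power divided by its total idle power. We assume throughout that
the total idle power is positive. The problems fall into four classes.

\begin{enumerate}
\item \emph{Divisible jobs, two-state machines}:\\
An online algorithm is exactly optimal (Section~\ref{sec:easy}).

\item \emph{Non-divisible jobs, two-state machines of identical speed}:\\
List scheduling on a fixed set of machines is $2$-competitive for permanent
jobs and $3$-competitive for temporary jobs (Section~\ref{sec:easy}).

\item \emph{Non-divisible permanent jobs, general machines}:\\
The optimal ratio is unbounded. We find it together with its leading
constant (Section~\ref{sec:perm}).

\item \emph{Non-divisible temporary jobs, general machines}:\\
The optimal ratio is exponentially larger than for permanent jobs. We find
it up to a constant factor (Section~\ref{sec:temp}).
\end{enumerate}

The first two classes are easy. The last two give our main theorems. In both
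statements the ratio is the worst case over all systems with convex power
curves, at most $m$ machines, and dynamic range at most $D\in[1,\infty]$.

\begin{theorem}\label{thm:perm}
For non-divisible permanent jobs, the optimal competitive ratio for energy is
\[
(1+o(1))\,\frac{\ln K}{\ln\ln K}
\qquad\text{as } K=\min\{D,\ln m\}\to\infty .
\]
A deterministic algorithm attains this ratio. The lower bound holds for
randomized algorithms on two-state machines.
\end{theorem}

\begin{theorem}\label{thm:temp}
For non-divisible temporary jobs and $m\ge16$, the optimal competitive ratio
for peak energy is
\[
\Theta\left(\sqrt{\min\Big\{D,\ \frac{\ln m}{\ln\ln m}\Big\}}\right).
\]
A deterministic algorithm attains this ratio. The lower bound holds for
randomized algorithms on two-state machines.
\end{theorem}

For makespan, machines of different speeds admit constant competitive ratios
with either kind of job~\cite{AAFPW,AKPPW}. So in the online setting energy
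is harder than makespan by an unbounded factor, with no complexity
assumption. The theorems also identify the cause. A system of bounded dynamic
range has a bounded ratio, however many machines it contains. The loss can
be large only when idle power is small compared with working power.

Section~\ref{sec:rw} reviews earlier work and Section~\ref{sec:model}
defines the model. Section~\ref{sec:prec} treats the two easy classes and
builds the ordering that replaces a single ranking of the machines.
Section~\ref{sec:alg} proves the two theorems. Section~\ref{sec:im}
determines how closely an online algorithm can keep to a deadline and an
energy budget at the same time.

\section{Related Work}\label{sec:rw}

Scheduling with working and idle powers is studied offline by Agrawal and
Rao~\cite{AR14,AR16}. On two-state machines the energy is a multiple of the
makespan plus a linear assignment cost, so the rounding theorem of Shmoys and
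Tardos gives a constant-factor offline approximation~\cite{ST}. Gupta,
Krishnaswamy and Pruhs study machines with different power curves online, for
flow time plus energy~\cite{GKP10} and for polynomial load costs plus
assignment costs~\cite{GKP12}.

For online makespan on machines of different speeds, Aspnes \emph{et al.}
obtain a constant ratio by giving each job to the slowest machine on which it
fits~\cite{AAFPW}. Chen and Xiao have recently reduced the constant to about
$4.86$~\cite{CX}. Azar \emph{et al.} obtain a constant ratio for temporary
jobs~\cite{AKPPW}, and Bar-Noy, Freund and Naor treat servers that form a
hierarchy~\cite{BFN}. If the assignment cost is viewed as one more load
coordinate, the exponential potential of~\cite{AAFPW} gives ratio
$O(\log m)$ for energy with permanent jobs on two-state machines. We know of
no better published bound for that problem.

Im \emph{et al.} give a constant ratio for $\ell_q$ norms of the loads on
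machines of different speeds~\cite{IKPS}. For the wider class of Orlicz
norms, Kesselheim, Molinaro and Singla obtain $O(\log m)$, even on unrelated
machines~\cite{KMS}. On machines of different speeds, Chen, Im and Sirri
obtain $O(\sqrt{\log m})$ for every symmetric norm, and show that some
symmetric norms require a power of $\log m$~\cite{CIS}. Energy is in general
not symmetric in the loads, so their bounds do not apply to it. In the other
direction, Theorem~\ref{thm:perm} improves their upper bound exponentially
for Orlicz norms (Corollary~\ref{cor:orlicz}).

We borrow several ideas. Filling the slowest suitable machine first, and
raising an estimate of the optimum in phases, come from~\cite{AAFPW}. Our
rounding combines the filtering of Lin and Vitter~\cite{LV} with the rounding
rule for hierarchies in~\cite{BFN}. Geometric groups of machines are used
in~\cite{IKPS,CIS}, and~\cite{CIS} uses widely separated speeds to imitate
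assignment restrictions. Bhaskar and Fleischer use escalating costs in a lower
bound for unrelated machines with startup costs~\cite{BF}. Letting only the
badly placed jobs stay goes back to Azar, Broder and Karlin~\cite{ABK}. The
main new ingredient is a way to reserve capacity so that each machine serves
only a short range of prices. All proofs below are self-contained.

\section{System Model}\label{sec:model}

The system consists of machines $c_1,\dots,c_m$. Machine $c_i$ draws power
$P_i(x)\ge0$ when it works at speed $x$. The \emph{power curve} $P_i$ is
continuous, convex and non-decreasing on $[0,\upsilon_i]$, where
$\upsilon_i>0$ is the top speed, and is infinite beyond it. We also allow
$\upsilon_i=\infty$ if $P_i$ is unbounded. The idle power is
$\gamma_i=P_i(0)$, and the peak power $\mu_i$ is the supremum of the finite
values of $P_i$. We assume that $\Gamma=\sum_i\gamma_i>0$. The dynamic range
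is $\sum_i\mu_i/\Gamma$.

A machine that switches freely among finitely many performance levels fits
this description. Its curve is the lower convex envelope of those levels.

Job $j$ has a weight $\psi_j>0$, which is the work it requires. Let $w_i$ be
the total weight given to $c_i$. All machines stay on for a common time $T$,
and by convexity $c_i$ does best to run at speed $w_i/T$. Writing
$\Phi_i=P_i-\gamma_i$, the energy of the assignment is
\begin{equation}\label{eq:energy}
E(w)=\inf_{T>0}\Big[\Gamma T+T\sum_{i}\Phi_i(w_i/T)\Big].
\end{equation}
We call the second term the \emph{dynamic energy}. A two-state machine has a
finite top speed and a linear curve. For such machines~\eqref{eq:energy}
becomes the objective of~\cite{AR16},
\begin{equation}\label{eq:two}
E(w)=\Gamma\max_i\frac{w_i}{\upsilon_i}
+\sum_i\frac{\mu_i-\gamma_i}{\upsilon_i}\,w_i .
\end{equation}
The coefficient $(\mu_i-\gamma_i)/\upsilon_i$ is the \emph{price} of $c_i$.

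The online problems have the following rules.
\begin{enumerate}
\item The machines are known in advance. Each job is assigned when it
arrives and is never moved. A divisible job may be split among machines, and
a non-divisible job may not.

\item With permanent jobs, the objective is $E(w)$ for the final assignment.

\item Temporary jobs leave at times that are not announced. One may think of
recurring tasks, each run once per cycle until it is cancelled. The objective
is the \emph{peak energy} $\max_t E(w(t))$, where $w(t)$ counts the jobs
present at time $t$.

\item $\OPT$ is the least objective value of an assignment that knows the
whole input. An algorithm is $\rho$-competitive if its expected objective
value is at most $\rho\,\OPT$ on every input. The input does not depend on
the algorithm's random choices.
\end{enumerate}

Table~\ref{tab:notation} lists the main symbols, including some introduced in
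the next section.

\begin{table}[ht]
\centering
\begin{tabular}{ll}
\toprule
\textbf{Symbol} & \textbf{Meaning}\\
\midrule
$\gamma_i,\ \mu_i,\ \upsilon_i$ & Idle power, peak power and top speed of $c_i$\\
$\Phi_i$ & Power drawn by $c_i$ above its idle power\\
$\Gamma,\ D$ & Total idle power; bound on the dynamic range\\
$\psi_j$ & Weight of job $j$\\
$\sigma_u,\ \lambda_u,\ a_u$ & Width, price and reach of slice $u$\\
$\theta_r,\ U_r$ & Price threshold; slices of price at most $\theta_r$\\
$A_r(u)$ & Width of the slices of $U_r$ up to and including $u$\\
$H_r$ & Reserve at threshold $\theta_r$\\
\bottomrule
\end{tabular}
\caption{Notation}
\label{tab:notation}
\end{table}

\section{Precedence of Machines}\label{sec:prec}

\subsection{Systems in Which One Ranking Suffices}\label{sec:easy}

The working set of~\cite{AR16} does not depend on the amount of work. This
settles the first two classes.

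\begin{proposition}\label{prop:easy}
On two-state machines, divisible jobs admit a $1$-competitive algorithm. If
the speeds are identical, non-divisible jobs admit ratio $2$ when permanent
and ratio $3$ when temporary.
\end{proposition}

\begin{proof}
The function $E$ is positively homogeneous. It is therefore optimal at all
times to split every divisible job in the proportions that minimize $E(w)$
subject to $\sum_iw_i=1$.

Now let all speeds be $1$. Order the machines by non-decreasing
$d_i=\mu_i-\gamma_i$, and choose $r$ to minimize
$\lambda=(\Gamma+\sum_{i\le r}d_i)/r$. Minimality gives $d_i\le\lambda$ for
$i\le r$. Let $W$ be the largest total weight ever present and $\psi$ the
largest weight of a job. While $k$ machines are busy, the system draws power
at least $k\lambda$. Hence $\OPT\ge\lambda W$, and clearly
$\OPT\ge\Gamma\psi$.

Give each job to a least loaded machine among $c_1,\dots,c_r$, and let $T$ be
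the makespan. With permanent jobs, $T-w_i\le\psi$ for $i\le r$. Since
$\sum_{i\le r}(\lambda-d_i)=\Gamma$,
\[
E=\lambda W+\sum_{i\le r}(\lambda-d_i)(T-w_i)\le\lambda W+\Gamma\psi\le2\,\OPT .
\]
With temporary jobs, $T\le W/r+\psi$ at all times. Hence
$E\le\lambda W+\Gamma W/r+\Gamma\psi\le3\,\OPT$.
\end{proof}

\subsection{Slices of Machines}

In the other classes a machine can be valuable for two different reasons. It
may be cheap, or it may be able to take large jobs. We cut the power curves
into linear pieces and record both properties for each piece.

Choose the unit of power so that $\Gamma=1$. Let $s_i>0$ be the largest speed
with $\Phi_i(s_i)\le1$, and choose the unit of work so that $\max_is_i=1$.
Fix $0<\eps\le1/4$ and put $x_{i,k}=s_i(1+\eps)^{-k}$ for $k\ge0$. The
\emph{slice} $u=(i,k)$ is the interval $[x_{i,k+1},x_{i,k}]$ of speeds of
$c_i$. Its \emph{width}, \emph{price} and \emph{reach} are
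\[
\sigma_u=x_{i,k}-x_{i,k+1},\qquad
\lambda_u=\frac{\Phi_i(x_{i,k})-\Phi_i(x_{i,k+1})}{\sigma_u},\qquad
a_u=\frac{x_{i,k}}{\eps}.
\]
We write $\sigma(S)$ for the total width of a set $S$ of slices. The
definitions give
\begin{equation}\label{eq:slices}
a_u\le\frac{2\sigma_u}{\eps^2},\qquad
\sum_u\sigma_u\le m,\qquad
\sum_u\lambda_u\sigma_u=\sum_i\Phi_i(s_i)\le D .
\end{equation}
Let $u^*$ be the slice $(i,0)$ of a machine with $s_i=1$. It has the largest
reach, namely $1/\eps$. Its width is at least $\eps/2$ and its price is at
most $2/\eps$.

A slice $u$ is \emph{eligible} for job $j$ at scale $T$ if $\psi_j\le Ta_u$.
The \emph{cost} of loads $(\ell_u)$ on the slices is $\sum_u\lambda_u\ell_u$.
A set of jobs is \emph{$T$-feasible} if its jobs can be split among their
eligible slices so that $\ell_u\le T\sigma_u$ for all $u$ and the cost is at
most $T$. Such a splitting is a \emph{witness}. Feasibility is preserved when
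jobs are removed or $T$ is increased. Each job has finitely many eligible
slices, so feasibility can be tested by a finite linear program.

\begin{lemma}\label{lem:slices}
\begin{enumerate}
\item[(a)] If a set of jobs has an assignment of energy less than $E_0$, then
it is $E_0/(1-2\eps)$-feasible.
\item[(b)] Suppose whole jobs are placed on slices with loads
$\ell_u\le\tau\sigma_u$. Give each job to the machine that owns its slice.
Then the machines can finish in time $\tau$ with dynamic energy at most
$\sum_u\lambda_u\ell_u$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Some $T<E_0$ satisfies $T\sum_i\Phi_i(w_i/T)<E_0$. The left side is
non-increasing in $T$, because $\Phi_i$ is convex and $\Phi_i(0)=0$. So the
numbers $z_i=w_i/E_0$ satisfy
\begin{equation}\label{eq:budget}
\sum_i\Phi_i(z_i)\le1,
\end{equation}
and in particular $z_i\le s_i$.

For each machine with $z_i>0$, take its slices whose upper end lies in
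$[\eps z_i,z_i]$. They cover $[\eps z_i,z_i/(1+\eps)]$, so their total width
is at least $(1-2\eps)z_i$. Their reach is at least $z_i$, so at scale $E_0$
they are eligible for every job of $c_i$. Split each such job among them in
proportion to width. Slice $u$ receives at most $E_0\sigma_u/(1-2\eps)$, and
the cost on $c_i$ is at most $E_0\Phi_i(z_i)/(1-2\eps)$. Now
apply~\eqref{eq:budget}.

(b) The numbers $\ell_u/\tau\le\sigma_u$, over the slices of $c_i$, sum to
$w_i/\tau\le s_i$. Prices are non-decreasing from left to right along
$[0,s_i]$. So $\sum_u\lambda_u\ell_u/\tau$, taken over these slices, is at
least the cost of filling $[0,w_i/\tau]$ from the left. That cost is the value
at $w_i/\tau$ of the piecewise linear interpolant of $\Phi_i$. By convexity it
is at least $\Phi_i(w_i/\tau)$.
\end{proof}

\subsection{Price Thresholds and Reserves}

Arrange all slices in one sequence of non-increasing reach, breaking ties in
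a fixed way. The slices eligible for a job then form a finite initial segment
of the sequence.

Fix parameters $\alpha\ge2$ and $\beta\ge4$. Put $R=1+\lceil\log_\beta m\rceil$
and $\theta_r=\beta^{r-R}$ for $1\le r\le R$, so that $\theta_1\le1/m$ and
$\theta_R=1$. Let $U_r$ be the set of slices of price at most $\theta_r$. For
$u\in U_r$, let $A_r(u)$ be the total width of the slices of $U_r$ up to and
including $u$ in the sequence. It is non-decreasing in $r$. Define
\[
Y_r=\min\Big\{\frac1{\theta_r},\ \sum_{u\notin U_r}\sigma_u\Big\},\qquad
H_{R+1}=0,\qquad H_r=\frac{Y_r}{\alpha}+\frac\beta2H_{r+1}.
\]
We call $H_r$ the \emph{reserve}. Roughly, our algorithms would sooner pay a
price above $\theta_r$ than use the first $H_r$ units of width of $U_r$. The
next lemma shows that the reserves shrink quickly and are cheap to maintain.

\begin{lemma}\label{lem:reserve}
Take a witness of $T$-feasibility, and let $TX_r$ be the load it places
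outside $U_r$. Then
\begin{equation}\label{eq:X}
X_r\le Y_r\le\alpha H_r,\qquad \sum_r\theta_rX_r\le2 .
\end{equation}
Moreover,
\begin{equation}\label{eq:H}
H_{r+1}\le\frac2\beta H_r,\qquad
\theta_rH_r\le\frac2\alpha,\qquad
\sum_r\theta_rH_r\le\frac2\alpha\min\{R,2D\}.
\end{equation}
\end{lemma}

\begin{proof}
The bounds on the cost and the loads of the witness give $X_r\le Y_r$. The
thresholds below a price $\lambda$ sum to at most $2\lambda$. This gives
$\sum_r\theta_rX_r\le2$ and, by~\eqref{eq:slices}, $\sum_r\theta_rY_r\le2D$.
We also have $\theta_rY_r\le1$. The remaining claims follow from the
recurrence for $H_r$ and its solution
\[
\theta_rH_r=\frac1\alpha\sum_{q=r}^{R}2^{r-q}\theta_qY_q . \qedhere
\]
\end{proof}

\section{Algorithms and Bounds}\label{sec:alg}

The upper bounds in this section use the normalization of
Section~\ref{sec:prec}. All constants hidden in $O(\cdot)$ are absolute.

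\subsection{Permanent Jobs}\label{sec:perm}

Assume that $\alpha\ge\max\{2,K\}$, where $K=\min\{D,\ln m\}$. Since
$R\le2+\ln m$, we get from~\eqref{eq:H} that
\begin{equation}\label{eq:Hsum}
\sum_r\theta_rH_r\le4 .
\end{equation}
We first split the jobs among eligible slices, and then round the splitting
online.

\subsubsection{Splitting the Jobs}

Algorithm~\ref{alg:perm} keeps one \emph{pool} for each threshold and offers
each job to the pools from the cheapest upwards. A slice may belong to several
pools, and two rules limit its load. The first rule sets the reserve aside.
It confines each slice to a short range of pools. The second rule bars a slice
from a pool when it has already done much work for more expensive pools. It
prevents the load from being multiplied as the estimate of the optimum grows,
which is what gives the leading constant $1$.

\begin{algorithm}[ht]
\small
\LinesNumbered
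\SetKwInOut{Input}{input}\SetKwInOut{Output}{output}
\Input{The next job $j$}
\Output{A splitting of $j$ among eligible slices}
\BlankLine
$T\leftarrow$ the least integer power of $1+\eps$ for which the jobs so far,
including $j$, are $T$-feasible\;
\If{$j$ is the first job or $T$ has increased}{
 begin a new phase\;
 \For{$r=1$ \KwTo $R$}{
  call $u\in U_r$ \emph{reserved} if $A_r(u)\le H_r$\;
  call $u\in U_r$ \emph{barred} if, in earlier phases, pools $r+1,\dots,R$
  gave it total load at least $2T\sigma_u/\eps$\;
  $M_r\leftarrow$ the slices of $U_r$ that are neither reserved nor barred\;
  give each $u\in M_r$ an empty compartment of capacity $(1+\eps)T\sigma_u$
  in pool $r$\;
 }
}
\For{$r=1$ \KwTo $R$}{
 pour what remains of $j$ into the pool-$r$ compartments of its eligible
 slices, filling them from the last in the sequence to the first\;
}
put any remainder on $u^*$\;
\caption{Splitting permanent jobs}
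\label{alg:perm}
\end{algorithm}

Weight \emph{passes} pool $r$ if it is not absorbed by pools $1,\dots,r$.
Consider any moment between two jobs. Let $S_r$ be the total weight that has
passed pool $r$, and let $\Delta_r$ be the part of it from the current phase.
Let $Z_r$ be the total width of the slices currently barred from pool $r$.
Take $X_r$ from a witness for the jobs so far, at the current scale $T$.

\begin{lemma}\label{lem:pool}
Let $I$ be the longest initial segment of the sequence in which every slice
of $M_r$ has a full compartment in pool $r$. Then
\[
\Delta_r/T+\eps\,\sigma(I\cap M_r)\le X_r+H_r+Z_r .
\]
If part of a job passed pool $r$ in the current phase, then all its eligible
slices lie in $I$.
\end{lemma}

\begin{proof}
Let $J$ be the set of jobs of the phase whose eligible slices all lie in $I$.
If part of a job passed pool $r$, then all its eligible compartments in that
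pool are full, so the job is in $J$.

A job that poured into a pool-$r$ compartment in $I$ is also in $J$.
Otherwise the first slice after $I$ would be eligible for it. That slice has
a compartment which is not full, and the job would have filled it first.

Thus the weight of $J$ is at least $\Delta_r+(1+\eps)T\sigma(I\cap M_r)$. The
witness places $J$ inside $I$, so this weight is at most
$T\sigma(I\cap U_r)+TX_r$. The reserved slices have total width at most
$H_r$, and hence
\begin{equation}\label{eq:members}
\sigma(I\cap U_r)\le\sigma(I\cap M_r)+H_r+Z_r .
\end{equation}
Comparing the two bounds on the weight of $J$ proves the lemma.
\end{proof}

Barring slices makes more weight pass, which may bar more slices later. We
show that this effect stays bounded.

\begin{lemma}\label{lem:pass}
At all times, $Z_r\le2(Y_r+H_r)$ for every $r$, and
$\sum_r\theta_rS_r\le24T/\eps$.
\end{lemma}

\begin{proof}
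We use induction on the phases. Let $S_r^-$ be the value of $S_r$ at the
start of the current phase. The rule for barring gives
$Z_r\le\eps S_r^-/(2T)$. By Lemma~\ref{lem:pool},
\[
S_r\le(1+\eps/2)S_r^-+T(X_r+H_r).
\]
The previous scale satisfies $T^-\le T/(1+\eps)$, so
\begin{equation}\label{eq:rec}
\frac{S_r}{T}\le\Big(1-\frac\eps4\Big)\frac{S_r^-}{T^-}+X_r+H_r .
\end{equation}
In the first phase the first term on the right is absent. Since $X_r\le Y_r$,
induction gives $S_r\le(4/\eps)(Y_r+H_r)T$, and the bound on $Z_r$ follows.

Now multiply~\eqref{eq:rec} by $\theta_r$ and sum over $r$. We have
$\sum_r\theta_r(X_r+H_r)\le6$ by~\eqref{eq:X} and~\eqref{eq:Hsum}, so the same
induction gives the second claim.
\end{proof}

Put
\begin{equation}\label{eq:h}
h=2+\big\lfloor\log_{\beta/2}(12\alpha/\eps)\big\rfloor .
\end{equation}

\begin{lemma}\label{lem:window}
The pools that give load to a slice $u$, over all phases, lie among $h$
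consecutive pools.
\end{lemma}

\begin{proof}
Suppose that $u$ receives load from pools $q$ and $r+1$, where $q\le r$. It
is not reserved in pool $q$, so $H_q<A_q(u)\le A_r(u)$.

Apply Lemma~\ref{lem:pool} to pool $r$ just after a job that gives load to
$u$ in pool $r+1$. Part of this job passed pool $r$, so $u\in I$.
By~\eqref{eq:members}, Lemmas~\ref{lem:pool} and~\ref{lem:pass},
and~\eqref{eq:X},
\[
A_r(u)\le\sigma(I\cap U_r)\le\frac2\eps(X_r+H_r+Z_r)
\le\frac6\eps(Y_r+H_r)\le\frac{12\alpha}\eps H_r .
\]
By~\eqref{eq:H} we conclude that
$H_q<(12\alpha/\eps)(2/\beta)^{r-q}H_q$. Hence $H_q>0$ and $r-q\le h-2$.
\end{proof}

\begin{lemma}\label{lem:frac}
Let $T$ be the final scale. The splitting made by Algorithm~\ref{alg:perm}
has cost $O(\beta\eps^{-2})T$, and gives each slice $u$ a load of at most
\[
\big((1+\eps)h+O(\eps^{-2}\ln h)\big)\,T\sigma_u .
\]
\end{lemma}

\begin{proof}
The total weight is at most $mT$ by feasibility, so pool $1$ costs at most
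$T$. Pool $r+1$ costs at most $\theta_{r+1}S_r=\beta\theta_rS_r$. By
Lemma~\ref{lem:pass}, these terms sum to at most $24\beta T/\eps$. The
remainders put on $u^*$ have total weight $S_R\le24T/\eps$. They add at most
$48T/\eps^2$ to the cost, and at most $48T\sigma_{u^*}/\eps^2$ to the load of
$u^*$. This proves the bound on the cost.

It remains to bound the load that a slice $u$ receives from the pools, which
we may assume is positive. Let the scales of the phases be
$T_1<\dots<T_n=T$. Their sum is $O(T/\eps)$. Let $b$ be the highest pool that
ever gives load to $u$. For $1\le k\le n+1$, let $b_k$ be the lowest pool
that gives load to $u$ in phase $k$ or later, and put $b_k=b$ if there is
none. Then $b_1\le\dots\le b_{n+1}=b$, and $b-b_1<h$ by
Lemma~\ref{lem:window}. In phase $k$ only pools from $b_k$ upwards give load
to $u$. We divide them into two groups.

\emph{Pools $b_k,\dots,b_{k+1}$.} These give at most
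$(1+\eps)(b_{k+1}-b_k+1)T_k\sigma_u$. The differences telescope, so the sum
over $k$ is at most $((1+\eps)h+O(1/\eps))T\sigma_u$.

\emph{Pools above $b_{k+1}$.} If they give any load, then $b_{k+1}<b$. So
pool $b_{k+1}$ gives load to $u$ in some phase after $k$, and $u$ is not
barred from it in that phase. Therefore this group gives less than
$2T\sigma_u/\eps$ in phase $k$. It also gives at most $2hT_k\sigma_u$. Use
the first bound for the $O(\eps^{-1}\ln h)$ phases with $T_k>T/h$, and the
second for the other phases. The total is $O(\eps^{-2}\ln h)T\sigma_u$.
\end{proof}

\subsubsection{Keeping the Jobs Whole}

\begin{lemma}\label{lem:round}
Suppose that each job is split online among finitely many slices. Then whole
jobs can be placed on slices online and deterministically, with the following
guarantees.
\begin{enumerate}
\item[(a)] The cost is at most $1/\eps$ times that of the splitting.
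\item[(b)] Slice $u$ receives at most $\ell_u/(1-\eps)+4\psi(u)$. Here
$\ell_u$ is its load in the splitting, and $\psi(u)$ is the largest weight of
a job with a positive part on $u$, or $0$ if there is no such job.
\end{enumerate}
\end{lemma}

\begin{proof}
Call a slice \emph{cheap} for job $j$ if its price is at most $1/\eps$ times
the mean price that $j$ pays in the splitting. By Markov's inequality, at
least a fraction $1-\eps$ of $j$ lies on cheap slices. Delete the other parts
and scale the rest up to the full weight. This multiplies loads by at most
$1/(1-\eps)$.

Treat each weight class $(2^{k-1},2^k]$ separately, and number its jobs
$1,2,\dots$ in order of arrival. Let $F_u(t)$ be the weight of jobs
$1,\dots,t$ on $u$ in the modified splitting. Let $G_u(t)$ be the weight of
those among jobs $1,\dots,t-1$ that were placed whole on $u$. Call $u$
\emph{open} at time $t$ if $G_u(t)<F_u(t)$, and \emph{closed} otherwise. At
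time $0$ both quantities are zero. Place job $t$ on the open cheap slice of
highest price, breaking ties by a fixed order.

If such a slice always exists, then (a) is immediate. In each class the load
on $u$ exceeds $F_u$ by less than $2^k$, and is zero if $F_u=0$. The classes
with $F_u>0$ have $2^{k-1}<\psi(u)$, so summing over them gives (b).

Suppose, for a contradiction, that $t$ is the first job of its class with no
open cheap slice. Number the slices with $F_u(t)>0$ as $1,2,\dots$ by
increasing price, so that the rule prefers higher numbers. The cheap ones for
job $j$ are then $1,\dots,e_j$ for some $e_j$. Put $t_0=t$, and let $t_u$ be
the latest time not after $t_{u-1}$ at which $u$ is closed. Thus $t_u=t$ for
$u\le e_t$.

Let $J$ consist of job $t$ and of every job $j$ placed on a slice $u$ with
$j<t_u$. The weight of $J$ is $\psi_t+\sum_uG_u(t_u)$. We claim that
$j\le t_v$ whenever $j\in J$ and $v\le e_j$. This holds for $j=t$. Let
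$j\in J$ be placed on $u$. For $v\le u$ we have $j<t_u\le t_v$. The slices
$u+1,\dots,e_j$ were closed at time $j$, so for each of them in turn,
$j\le t_{v-1}$ implies $j\le t_v$.

By the claim, every part of every job of $J$ is counted in $\sum_uF_u(t_u)$.
Since $u$ is closed at time $t_u$,
\[
\psi_t+\sum_uG_u(t_u)\le\sum_uF_u(t_u)\le\sum_uG_u(t_u),
\]
which is impossible.
\end{proof}

\begin{proposition}\label{prop:perm}
Let $0<\eps\le1/4$, $\beta\ge4$ and $\alpha\ge\max\{2,K\}$, and let $h$ be
given by~\eqref{eq:h}. A deterministic online algorithm assigns non-divisible
permanent jobs so that they can be finished in time
\[
\big((1+O(\eps))h+O(\eps^{-2}\ln h)\big)\OPT
\]
with dynamic energy $O(\beta\eps^{-3})\OPT$.
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:slices}(a), the final scale of Algorithm~\ref{alg:perm}
satisfies $T\le(1+\eps)\OPT/(1-2\eps)$. Round the splitting by
Lemma~\ref{lem:round}. The splitting uses only eligible slices, so
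$\psi(u)\le Ta_u\le2T\sigma_u/\eps^2$. The claim now follows from
Lemmas~\ref{lem:frac} and~\ref{lem:slices}(b).
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:perm}]
For large $K$, put $L=\ln K$ and choose
\[
\alpha=K,\qquad \eps=\frac1{\ln L},\qquad \beta=\frac{L}{(\ln L)^5}.
\]
Then $h=(1+o(1))L/\ln L$, while $\eps^{-2}\ln h$ and $\beta\eps^{-3}$ are
$o(L/\ln L)$. Since $\Gamma=1$, the energy is at most the sum of the two
bounds in Proposition~\ref{prop:perm}.
\end{proof}

For bounded $K$, the choice $\eps=1/4$, $\beta=4$, $\alpha=\max\{2,K\}$ gives
a bounded ratio.

\subsubsection{The Lower Bound}

The system below has many levels. In each level, the algorithm meets $h$
batches of jobs that are increasingly expensive to keep off a group of free
machines. Either it overloads the free machines in some level, or it overpays
in every level.

\begin{lemma}\label{lem:lbperm}
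Let $0<\eta\le1/4$, and let $h\ge2$ and $\beta\ge1/\eta$ be integers. Put
$N=\beta^h$ and $q=\max\{\beta,\lceil h/\eta\rceil\}$. There is a system of at
most $q^{3hN}$ two-state machines, with $\Gamma=1$ and dynamic range at most
$N$, that has the following property. For every randomized online algorithm
there is a sequence of non-divisible permanent jobs such that
\begin{enumerate}
\item[(a)] some assignment has makespan $1$ and dynamic energy at most
$2\eta$; and
\item[(b)] the algorithm has expected makespan at least $(1-3\eta)h$, or
expected dynamic energy at least $\eta^2\beta$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $V_\ell=\beta^{h\ell}$ and $g_r=\eta\beta^{r-h}$. Each level
$\ell=1,\dots,N$ contains $h+1$ groups of machines, each of total speed
$V_\ell$.
\begin{itemize}
\item For $r=1,\dots,h$, the \emph{paid} group $(\ell,r)$ has machines of
speed $q^{r-h\ell}$ and price $g_r/V_\ell=\eta\beta^{-h}\beta^{r-h\ell}$.
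\item The \emph{free} group has machines of speed $q^{h-h\ell}$ and price $0$.
\end{itemize}
Among paid machines, the price increases with the speed. The size of each
group is an integer and at most $q^{2hN}$, so there are at most
$N(h+1)q^{2hN}\le q^{3hN}$ machines. Share a total idle power of $1$ equally
among them. The dynamic range is $1+N\sum_rg_r\le1+2\eta N\le N$.

Batch $(\ell,r)$ has one job of weight $q^{r-h\ell}$ for each machine of the
paid group $(\ell,r)$, so its total weight is $V_\ell$. Call a released batch
\emph{costly} if the expected fraction of it placed on paid machines of speed
at least $q^{r-h\ell}$ is at least $\eta$. A costly batch has expected dynamic
energy at least $\eta g_r$.

Visit the levels in the order $1,2,\dots$. In level $\ell$, release batches
$(\ell,1),(\ell,2),\dots$ until one is costly, and call its index $r_\ell$.
If none of the $h$ batches is costly, end the input. Also end it as soon as
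$\sum_\ell g_{r_\ell}\ge\eta\beta$. Since $Ng_1=\eta\beta$, the input ends by
level $N$. It is defined through expectations, so it does not depend on the
random choices of the algorithm.

For (a), put the last batch of each visited level on the free group of that
level. The speed of those machines is an integer multiple of the job weight,
so this takes time exactly $1$. Put every other batch on its own paid group,
one job per machine. The values $g_r$ of the last batches sum to at most
$\eta\beta+\eta$. Hence the dynamic energy is at most
$(\eta\beta+\eta)/(\beta-1)\le2\eta$.

For (b), suppose first that the input ends because
$\sum_\ell g_{r_\ell}\ge\eta\beta$. Then the expected dynamic energy is at
least $\eta^2\beta$.

Otherwise, the last level $\ell$ has $h$ batches and none is costly. We may
assume that the expected makespan is at most $h$. A job of batch $(\ell,r)$
takes time at least $q$ on any machine slower than $q^{r-h\ell}$. So the
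probability that any job of this level is placed in that way is at most
$h/q\le\eta$. Hence an expected fraction of at least $1-2\eta$ of each batch
lies on the free machines of levels $1,\dots,\ell$. Their total speed is at
most $V_\ell/(1-\beta^{-h})\le V_\ell/(1-\eta)$. The expected makespan is
therefore at least $h(1-2\eta)(1-\eta)\ge(1-3\eta)h$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:perm}]
For large $h$, take $\eta=1/\ln h$ and $\beta=\lceil h(\ln h)^2\rceil$, so
that $q=\beta$ and $\eta^2\beta\ge h$. By~\eqref{eq:two} and
Lemma~\ref{lem:lbperm}, every algorithm has ratio at least
\[
\frac{(1-3\eta)h}{1+2\eta}=(1-o(1))h .
\]
The dynamic range and the logarithm of the number of machines are both at
most $K_h=3h\beta^h\ln\beta$, and $\ln K_h=(1+o(1))h\ln h$. The largest $h$
with $K_h\le K$ is $(1+o(1))\ln K/\ln\ln K$.
\end{proof}

\begin{remark}
With $q=\beta$, all the paid machines obey a single quadratic law,
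$\mu_i-\gamma_i=\eta\beta^{-h}\upsilon_i^2$.
\end{remark}

\subsection{Temporary Jobs}\label{sec:temp}

When jobs can leave, a job may have to remain on an expensive machine after
the cheap ones have emptied. Algorithm~\ref{alg:temp} therefore chooses the
pool of a job without looking at the current loads.

\subsubsection{The Algorithm}

Take $\eps=1/4$, $\beta=4$ and any $\alpha\ge2$. For $x>0$, let $Q_r(x)$ be
the total width of the slices of $U_r$ with reach at least $x$. Lay the
slices of $U_r$ end to end, so that $u$ occupies the interval
\[
I_r(u)=(A_r(u)-\sigma_u,\ A_r(u)].
\]
The slices of reach at least $x$ then occupy $(0,Q_r(x)]$. A \emph{block} of
pool $r$ is an interval $(2^{k-1},2^k]$ of this line, with $k$ an integer.

\begin{algorithm}[ht]
\small
\LinesNumbered
\SetKwInOut{Input}{input}\SetKwInOut{Output}{output}
\Input{The next job $j$}
\Output{One slice for the whole of $j$}
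\BlankLine
$T\leftarrow$ the least integer power of $2$ for which every set of
simultaneously present jobs seen so far is $T$-feasible\;
begin a new phase if $j$ is the first job or $T$ has increased\;
$\tilde\psi_j\leftarrow$ the largest integer power of $\alpha$ that is at
most $\psi_j/T$\;
\eIf{$Q_r(\tilde\psi_j)\le H_r$ for every $r\le R$}{
 place $j$ on $u^*$\;
}{
 $r\leftarrow$ the least index with $Q_r(\tilde\psi_j)>H_r$\;
 send $j$ to the block $B=(2^{k-1},2^k]$ of pool $r$ with
 $2^k<Q_r(\tilde\psi_j)\le2^{k+1}$\;
 place $j$ on a slice $u\in U_r$ on which the present jobs of this phase, pool
 and block weigh less than $8\alpha T\,|B\cap I_r(u)|$\;
}
\caption{Placing temporary jobs}
\label{alg:temp}
\end{algorithm}

In the next two lemmas we consider the jobs that arrive in one phase, and
divide their weights by its scale, so that $T=1$. Those of them that are
present at any moment form a $1$-feasible set. This remains true after the
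phase has ended. Take $X_r$ from a witness for this set. For every $x>0$,
\begin{equation}\label{eq:heavy}
\text{the present jobs of weight at least $x$ have total weight at most }
Q_r(x)+X_r ,
\end{equation}
because the witness places them on slices of reach at least $x$.

\begin{lemma}\label{lem:tempload}
Algorithm~\ref{alg:temp} always finds a slice. At all times, the jobs of one
phase put a load of $O(\alpha)\sigma_u$ on each slice $u$.
\end{lemma}

\begin{proof}
Consider the present jobs sent to the block $B=(2^{k-1},2^k]$ of pool $r$,
including one that is just arriving. Let $x$ be the least of their values
$\tilde\psi_j$. Then $H_r<Q_r(x)\le2^{k+1}$. By~\eqref{eq:heavy}
and~\eqref{eq:X}, their total weight is at most
\[
Q_r(x)+\alpha H_r\le2\alpha\,2^{k+1}=8\alpha|B| .
\]
Without the arriving job the weight is strictly smaller. The intervals
$I_r(u)$ cover $B$, so a suitable slice exists.

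A slice that meets the block of job $j$ has $a_u\ge\tilde\psi_j$, and hence
$\psi_j\le\alpha a_u$. So the block puts at most
$8\alpha|B\cap I_r(u)|+\alpha a_u$ on $u$. If $B\subseteq I_r(u)$, it puts at
most $8\alpha|B|$. At most two blocks meet $I_r(u)$ without being contained
in it. Thus one pool puts at most
$8\alpha\sigma_u+2\alpha a_u=O(\alpha)\sigma_u$ on $u$.

Next we show that at most three pools use $u$. Suppose that $u$ receives a
job in pool $q$, and receives job $j$ in pool $r+1$, where $q\le r$. Every
block used in pool $q$ lies to the right of $H_q/4$. Job $j$ was not sent to
pool $r$, and $a_u\ge\tilde\psi_j$. Therefore
\[
H_q/4<A_q(u)\le A_r(u)\le Q_r(\tilde\psi_j)\le H_r\le2^{q-r}H_q ,
\]
which forces $r\le q+1$.

Finally, consider the present jobs that were sent to no pool.
By~\eqref{eq:heavy}, applied to their least value $\tilde\psi_j$, they weigh
at most $H_R+X_R\le2$. This is $O(1)\sigma_{u^*}$.
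\end{proof}

\begin{lemma}\label{lem:tempcost}
At all times, the cost of the present jobs of one phase is
\[
O\Big(1+\frac{\min\{D,\log_\alpha m\}}{\alpha}\Big).
\]
\end{lemma}

\begin{proof}
Let $S_r$ be the weight of the present jobs that were not sent to pools
$1,\dots,r$. Pool $1$ costs at most $\theta_1m\le1$, and pool $r+1$ costs at
most $4\theta_rS_r$. The jobs sent to no pool cost at most
$2\lambda_{u^*}\le16$. It thus suffices to bound $\sum_r\theta_rS_r$. We omit
the indices with $S_r=0$.

Let $x_r$ be the least value $\tilde\psi_j$ among the jobs counted in $S_r$.
Then $Q_r(x_r)\le H_r$, and $S_r\le Q_r(x_r)+X_r$ by~\eqref{eq:heavy}. Since
$\sum_r\theta_rX_r\le2$, it remains to bound
\[
\Sigma=\sum_r\theta_rQ_r(x_r).
\]
One bound is $\Sigma\le4D/\alpha$, by~\eqref{eq:H}.

For the other bound, put $x_r'=\max\{x_r,1/m\}$. The slices of reach below
$1/m$ have total width at most $1$, so $Q_r(x_r)\le Q_r(x_r')+1$. No job
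weighs more than the largest reach, which is $4$. Hence $x_r'$ takes at most
$2+\log_\alpha(4m)$ values. Fix one value $x$, and let $q$ be the largest
index with $x_q'=x$. Since $Q_r(x)$ is non-decreasing in $r$,
\[
\sum_{r:\,x_r'=x}\theta_rQ_r(x)\le2\theta_qQ_q(x)\le2\theta_qH_q\le\frac4\alpha .
\]
As $\sum_r\theta_r\le2$, we obtain
$\Sigma\le2+(4/\alpha)(2+\log_\alpha(4m))$.
\end{proof}

\begin{proposition}\label{prop:temp}
For every $\alpha\ge2$, a deterministic online algorithm assigns
non-divisible temporary jobs with the following guarantee. At every moment,
the present jobs can be finished in time $O(\alpha)\OPT$ with dynamic energy
$O(1+\min\{D,\log_\alpha m\}/\alpha)\OPT$.
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:slices}(a), no scale exceeds $4\,\OPT$, so the scales of
the phases sum to at most $8\,\OPT$. Multiply the bounds of
Lemmas~\ref{lem:tempload} and~\ref{lem:tempcost} by the scale of each phase,
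add them, and apply Lemma~\ref{lem:slices}(b).
\end{proof}

This proof uses only the feasibility of each set of present jobs. So the
guarantee also holds against an offline scheduler that may move jobs at any
time.

\subsubsection{The Lower Bound}

\begin{lemma}\label{lem:lbtemp}
Let $\alpha\ge2$ and $N\ge1$ be integers. There is a system of at most
$(2\alpha)^{N+2}$ two-state machines, with $\Gamma=1$ and dynamic range
$N+1$, that has the following property. For every randomized online algorithm
there is a sequence of non-divisible temporary jobs such that
\begin{enumerate}
\item[(a)] some fixed assignment has makespan at most $1$ and dynamic energy
at most $1$ at all times; and
\item[(b)] at some time the algorithm has expected makespan at least
$\alpha/8$, or expected dynamic energy at least $N/(2\alpha)$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $\ell=1,\dots,N$, level $\ell$ has machines of speed $\alpha^{-\ell}$. It
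has $(2\alpha)^\ell$ free machines of price $0$, and $\alpha(2\alpha)^\ell$
paid machines of price $1/(\alpha2^\ell)$. Share a total idle power of $1$
equally. Each level contributes $1$ to $\sum_i(\mu_i-\gamma_i)$, so the
dynamic range is $N+1$. The number of machines is at most
$2(\alpha+1)(2\alpha)^N\le(2\alpha)^{N+2}$.

The input has $N$ rounds. In round $\ell$, first $\alpha(2\alpha)^\ell$ jobs
of weight $\alpha^{-\ell}$ arrive, and then all but $(2\alpha)^\ell$ of them
leave. The survivors are those most likely to have been placed on paid
machines of levels $1,\dots,\ell$. This choice depends only on probabilities.
For (a), put the survivors on the free machines of level $\ell$ and the other
jobs on its paid machines, at most one job per machine.

For (b), suppose that the expected makespan is always below $\alpha/8$.
Consider the moment after the arrivals of round $\ell$, which weigh
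$\alpha2^\ell$ in total. Any of these jobs takes time at least $\alpha$ on a
machine of a later level. So the probability that one is placed there is
below $1/8$. The free machines of levels $1,\dots,\ell$ have total speed
below $2^{\ell+1}$, so their expected load is below $\alpha2^\ell/4$.

Hence, in expectation, more than half of the jobs of the round lie on paid
machines of levels $1,\dots,\ell$. The same is then true of the survivors,
which weigh $2^\ell$. These machines have price at least $1/(\alpha2^\ell)$.
So the survivors of each round contribute at least $1/(2\alpha)$ to the
expected dynamic energy at the end.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:temp}]
Put $K'=\min\{D,\ln m/\ln\ln m\}$. For the upper bound, use
Proposition~\ref{prop:temp} with $\alpha=\max\{2,\sqrt{K'}\}$. If $K'<D$,
then $\log_\alpha m=O(\ln m/\ln\ln m)$. So in all cases
$\min\{D,\log_\alpha m\}=O(K')$, and the ratio is $O(\sqrt{K'})$.

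For the lower bound we may assume that $K'$ is large, since every ratio is at
least $1$. Use Lemma~\ref{lem:lbtemp} with $\alpha=\lfloor\sqrt{K'}/2\rfloor$
and $N=\alpha^2$. Then $N+1\le D$ and
$(N+2)\ln(2\alpha)\le K'\ln\ln m\le\ln m$, so the system is admissible. We
have $\OPT\le2$, while the expected peak energy of the algorithm is at least
$\alpha/8$.
\end{proof}

\subsection{Orlicz Norms}

Let $G:[0,\infty)\to[0,\infty)$ be convex, non-decreasing and not identically
zero, with $G(0)=0$. The Orlicz norm of a non-negative vector $y$ is
$\|y\|_G=\inf\{T>0:\sum_iG(y_i/T)\le1\}$.

\begin{corollary}\label{cor:orlicz}
Consider non-divisible jobs on $m$ machines of speeds
$\upsilon_1,\dots,\upsilon_m$, and any Orlicz norm of the working times
$w_i/\upsilon_i$. As $m\to\infty$, there are deterministic online algorithms
with ratio $O(\ln\ln m/\ln\ln\ln m)$ for permanent jobs, and with ratio
$O(\sqrt{\ln m/\ln\ln m})$ for the peak norm with temporary jobs. The
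constants do not depend on $G$.
\end{corollary}

\begin{proof}
Form a system with $\Gamma=1$, unbounded top speeds and
$\Phi_i(x)=G(x/\upsilon_i)$. Write $\|w\|$ for the norm of the working times.
The argument for~\eqref{eq:budget} gives $\|w\|\le E(w)$. Letting $T$
decrease to $\|w\|$ in~\eqref{eq:energy} gives $E(w)\le2\|w\|$. Now apply
Theorems~\ref{thm:perm} and~\ref{thm:temp} with $D=\infty$.
\end{proof}

\section{Time and Energy: Incompatible Measures}\label{sec:im}

An operator may have separate targets for time and for energy. Consider
two-state machines and non-divisible jobs. Suppose that the scheduler is
given a deadline $T_0$ and a budget $B_0>0$. It is promised that some
assignment has makespan at most $T_0$ and dynamic energy at most $B_0$ at all
times. An online algorithm has \emph{guarantee $(x,y)$} if, under this
promise, its expected makespan is at most $xT_0$ and its expected dynamic
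energy is at most $yB_0$ at all times.

Each target is easy to approach alone. The cheapest machine meets the budget,
and the algorithms of~\cite{AAFPW,AKPPW} meet the deadline within a constant
factor. The next theorem gives the cost of pursuing both.

\begin{theorem}\label{thm:trade}
There are constants $C,c>0$ such that the following hold for all $m\ge16$ and
$x,y\ge C$.
\begin{enumerate}
\item[(a)] For permanent jobs, if $x\ln y\ge C\ln\ln m$, then a deterministic
algorithm has guarantee $(x,y)$ on every system of at most $m$ two-state
machines. If $x\ln y\le c\ln\ln m$, then on some such system no randomized
algorithm has it.
\item[(b)] For temporary jobs the same holds, with the conditions
$xy\ln x\ge C\ln m$ and $xy\ln x\le c\ln m$.
\end{enumerate}
\end{theorem}

\begin{proof}
For the algorithms, change the idle powers so that they sum to $B_0/T_0$,
keeping each difference $\mu_i-\gamma_i$ fixed. This affects neither measure.
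After normalizing to $\Gamma=1$, the budget equals $T_0$ and $\OPT\le2T_0$.
Let $C_1$ be a sufficiently large constant, and let $C$ be large compared
with $C_1^2$.

In (a), use Proposition~\ref{prop:perm} with $\eps=1/4$, $\alpha=\ln m$ and
$\beta=y/C_1$. The dynamic energy is at most $y$ times the budget. The
makespan is $O(1+\ln\ln m/\ln y)T_0$, which is at most $xT_0$.

In (b), use Proposition~\ref{prop:temp} with $\alpha=x/C_1$. The makespan is
at most $xT_0$. The dynamic energy exceeds the budget by a factor
$O(1+C_1\ln m/(x\ln x))$, which is at most $y$.

For the impossibility in (a), use Lemma~\ref{lem:lbperm} with $\eta=1/8$,
$h=\lceil2x\rceil$ and $\beta=\lceil17y\rceil$, and announce $T_0=1$ and
$B_0=1/4$. Then $(1-3\eta)h>x$ and $\eta^2\beta>yB_0$. The number $m'$ of
machines satisfies $\ln\ln m'=O(x\ln y)$.

For the impossibility in (b), use Lemma~\ref{lem:lbtemp} with
$\alpha=\lceil9x\rceil$ and $N=\lceil3\alpha y\rceil$, and announce
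$T_0=B_0=1$. Then $\alpha/8>x$, $N/(2\alpha)>y$ and $\ln m'=O(xy\ln x)$. In
both cases $m'\le m$ if $c$ is small enough.
\end{proof}

In particular, no online algorithm stays within constant factors of both
targets on all systems, even when it knows that they can be met together.

\end{document}
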